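\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\MC}{\textsc{MaxCut}}

\title{Almost linear time Goemans--Williamson algorithms\\ need almost linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian sampling implements the Goemans--Williamson algorithm with $\mathcal{O}(n)$ numbers of working memory. We prove that fast algorithms cannot use polynomially less. Our model gives the algorithm random access to a read-only input and free random bits, and lets it write its answer to write-only memory in any order. If such an algorithm finds a $0.878$-approximate maximum cut of every $81$-regular multigraph on $n$ vertices, in time $T$ and with $S$ bits of memory, then $TS\geq n^{2-o(1)}$. The bound is unconditional and its exponent is optimal. It also applies to sampling a Gaussian vector whose covariance solves the \MC{} semidefinite program to a small constant accuracy. For every finite constraint satisfaction problem, we further show that finding assignments whose approximation ratio exceeds that of the basic linear program by a constant requires $T^2S=\Omega(n^3)$. For \MC{} this covers every ratio above $1/2$. The main tool is an inequality for polynomials in random signs that are revealed adaptively.
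\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) give the best known approximation ratios for many combinatorial problems, but their decision variables are expensive to store. Several methods avoid forming the $n\times n$ matrix. Yurtsever et al.~\cite{YTFUC} maintain a sketch of it, and Ding et al.~\cite{DYCTU} recover a low-rank solution from an approximate dual solution. Shinde, Narayanan, and Saunderson~\cite{SNS} replace the matrix by a single Gaussian vector with that covariance. This is all that hyperplane rounding needs, and they obtain an algorithm for \MC{} that stores $\mathcal{O}(n)$ numbers besides its input.

Linear memory is usually regarded as optimal because the answer has $n$ coordinates. However, an algorithm need not retain its answer. It can write each coordinate out, forget it, and recompute from the input whatever it needs later. Some approximation algorithms run in logarithmic space for exactly this reason~\cite{BR}. Counting the size of the output therefore does not tell us whether a fast SDP solver could work with, say, $\sqrt n$ bits. In this paper we show that it cannot. We place no restriction on how the algorithm operates and make no complexity assumption.

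\subsection{Motivating Example: Maximum Cut Problem}

Let $C$ be one quarter of the Laplacian of a graph on $n$ vertices. Parallel edges are allowed and loops are not. The \MC{} problem and its relaxation are
\begin{equation}\tag{MaxCut-SDP}\label{sdp}
\opt=\max_{x\in\{\pm1\}^n}x^TCx\ \leq\ \mathrm{sdp}=\max_{X\succeq0,\ \mathrm{diag}(X)=\one}\langle C,X\rangle .
\end{equation}
If $X$ is feasible and $z\sim\mathcal N(0,X)$, the cut $\mathrm{sign}(z)$ has expected value at least $\alpha_{GW}\langle C,X\rangle$, where $\alpha_{GW}>0.87856$~\cite{GW}. The graph is stored as adjacency lists, and a \emph{query} reads one entry. We use the standard general model for time and memory~\cite{BC}.

\begin{definition}\label{def:model}
A \emph{branching program} is a directed acyclic graph with a start node. A node other than a sink either makes a query, and has one outgoing arc for each possible answer, or outputs a label for one variable, and has one outgoing arc. On each input, the resulting path must label each of the $n$ variables once, in any order. The \emph{time} $T$ is the length of the longest path. The \emph{working memory} $S$ is the binary logarithm of the number of nodes. A \emph{randomized algorithm} is a distribution over programs with time at most $T$ and memory at most $S$. It has \emph{ratio} $\alpha$ if its output has expected value at least $\alpha\cdot\opt$ on every input under consideration.
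\end{definition}

Always $T\geq n$ and $S\geq\log_2n$. A random-access machine that takes $T$ steps and uses $s$ bits of read-write memory gives such an algorithm with $S\leq s+\mathcal O(\log T)$. The input, the output, and the random bits are not charged, and the random bits may be read repeatedly.

\subsection{Our Contributions}

\paragraph{A quadratic tradeoff for \MC} Our main result holds at a ratio slightly below $\alpha_{GW}$.

\begin{theorem}\label{thm:main}
Fix $\delta>0$, and let $n$ be a sufficiently large multiple of $8$. Every randomized algorithm with ratio $0.878$ for \MC{} on $81$-regular multigraphs with $n$ vertices satisfies
\[TS\geq n^{2-\delta}.\]
\end{theorem}

Time $n^{1+o(1)}$ thus requires $n^{1-o(1)}$ bits, and memory $n^{o(1)}$ requires time $n^{2-o(1)}$. On these graphs, the algorithm of Arora and Kale~\cite{AK} has ratio $0.878$ with time, and hence memory, $n\log^{\mathcal O(1)}n$. So the exponent $2$ is optimal, and the memory needed by almost linear time algorithms is determined up to a factor $n^{o(1)}$.

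\paragraph{Sample-based solutions to SDPs} Signs can be taken as coordinates are written out. Since $(1-5\cdot10^{-4})\alpha_{GW}-10^{-4}>0.878$, Theorem~\ref{thm:main} has the following consequence for solutions represented by samples, as proposed in~\cite{SNS}.

\begin{corollary}
Suppose that, on each graph in Theorem~\ref{thm:main}, an algorithm outputs a vector whose signs are within total variation distance $10^{-4}$ of the signs of $\mathcal N(0,X)$, for some $X$ that is feasible for~\eqref{sdp} and has $\langle C,X\rangle\geq(1-5\cdot10^{-4})\,\mathrm{sdp}$. Then $TS\geq n^{2-\delta}$.
\end{corollary}

\paragraph{Every ratio beyond linear programming} For a finite family $\Lambda$ of predicates over a finite alphabet, let $\alpha_{LP}(\Lambda)$ be the integrality ratio of the basic linear program for the associated constraint satisfaction problem (CSP). Section~\ref{sec:csp} gives the definitions.

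\begin{theorem}\label{thm:csp}
For every $\Lambda$ and every $\alpha>\alpha_{LP}(\Lambda)$ there are positive constants $d,n_1,c$ with the following property. If $n$ is a sufficiently large multiple of $n_1$, every randomized algorithm with ratio $\alpha$ on instances with $n$ variables, each in at most $d$ constraints, satisfies $T^2S\geq cn^3$.
\end{theorem}

For \MC, $\alpha_{LP}=1/2$. Hence even a constant improvement on a random cut, in almost linear time, needs almost linear memory. Shinde et al.\ ask which other rounding schemes admit memory-efficient implementations. Theorem~\ref{thm:csp} gives a limit for every CSP rounding scheme that beats the linear program.

\subsection{Related Work on Memory Lower Bounds}

We use the method of Borodin and Cook~\cite{BC}, which yields quadratic tradeoffs for exact problems such as sorting~\cite{Beame} and linear transforms~\cite{Abr}. Bounds of the form $T^2S=\Omega(n^3)$ are known for finding many matching pairs~\cite{CC,Dinur}. In these problems, the method exploits the difficulty of producing many correct outputs. An approximate cut has no prescribed coordinate. We therefore plant a solution and bound the correlation of each batch of outputs with it. Noise in the planted model is essential, since in a bipartite graph a local search labels many vertices consistently.

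For \MC, beating ratio $1/2$ needs linear memory in one streaming pass~\cite{KK}. With $p$ passes, beating $\alpha_{LP}$ for any CSP needs $pS=\Omega(\sqrt n)$~\cite{FMW}. Garg, He, and Papakonstantinou~\cite{GHP} prove a query--memory tradeoff for correlation clustering under random queries. Those results restrict access to the input. With unrestricted adjacency-list queries, estimating the value of the maximum cut takes $\Omega(n)$ queries above ratio $16/17$~\cite{BOT}, and $n^{1/2+\Omega(1)}$ queries at any fixed ratio above $1/2$~\cite{CKKMP}. Yoshida~\cite{Yos} identified $\alpha_{LP}$ as the threshold for constant query complexity in bounded degree, and our instances in Section~\ref{sec:csp} are planted lifts in the style of his. Query bounds cannot exceed the size of the input. We know of no earlier superlinear time bound for approximating \MC{} with polynomially sublinear memory in the model of Definition~\ref{def:model}.

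Our inequality for adaptively revealed signs is related to the Fourier growth bounds for decision trees of Tal~\cite{Tal} and Sherstov, Storozhenko, and Wu~\cite{SSW}. From the latter we take the idea of charging deviations to disjoint time intervals. Here we need arbitrary coefficients, and almost no loss on edges that discover a new vertex. Expanding a likelihood ratio over cycles is familiar from block models~\cite{MNS}. The square-root growth of paths in small subgraphs, used in Lemma~\ref{lem:paths}, appears for spectral expanders in~\cite{Kah,HMMP}. We prove it through orientations, in the manner of Hayes~\cite{Hayes}.

\subsection{Notations}

For an edge set $\Gamma$, let $V(\Gamma)$ be the set of its endpoints and $\partial\Gamma$ the set of its vertices of odd degree. For a vector $b$ and an index set $U$, write $b_U=\prod_{i\in U}b_i$. Paths do not repeat vertices. The symbol $\|\cdot\|$ denotes the operator norm and $\one_{\GG}$ the indicator of an event $\GG$.

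\subsection{Outline}

Section~\ref{sec:prelim} reduces both theorems to bounds on prediction with few queries. Section~\ref{sec:adaptive} proves the inequality for adaptively revealed signs. We prove Theorem~\ref{thm:main} in Section~\ref{sec:maxcut} and Theorem~\ref{thm:csp} in Section~\ref{sec:csp}. Section~\ref{sec:discussion} discusses what remains open. A first moment calculation is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

Suppose the input is drawn together with a hidden labeling $\sigma$. A \emph{score} assigns a number in $[-1,1]$, depending on $\sigma$, to each pair of a variable and a label. The score of a set of outputs is the sum of their scores. An \emph{$(h,k)$-predictor} is a deterministic decision tree that makes at most $h$ queries and then labels at most $k$ distinct variables.

\begin{lemma}\label{lem:BC}
Let $k\leq n$, and let $\GG$ be an event. Suppose that every $(h,k)$-predictor satisfies $\Pr[\GG\text{ and }|\mathrm{score}|>\rho k]\leq p$. Then the output of every branching program with memory $S$ and time $T\leq nh/k$ satisfies
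\[\Pr[\GG\text{ and }|\mathrm{score}|>3\rho n]\leq2^Sp.\]
\end{lemma}

\begin{proof}
Run the program from any node until it has made $h$ queries, made $k$ outputs, or halted. After discarding repeated variables, this defines an $(h,k)$-predictor. On $\GG$, except with probability $2^Sp$, all these predictors have absolute score at most $\rho k$. The actual computation is a concatenation of at most $T/h+n/k+1\leq3n/k$ such runs.
\end{proof}

To use the lemma we need $p\ll2^{-S}$. The failure probability must therefore be almost exponentially small in $k$, even when $h$ is much larger than $k$.

\section{Polynomials in Adaptively Revealed Signs}\label{sec:adaptive}

Fix a loopless graph with $M$ edges, and give its edges independent uniform signs $b_e$. An \emph{exploration} has $h\leq M$ steps. At step $t$ it chooses, as a function of the signs seen so far, a new edge $e_t$ with ordered ends $(v_t,u_t)$, and reads its sign. Put $H_t=\{e_1,\dots,e_t\}$ and $H=H_h$. We call $e_t$ a \emph{collision} if $u_t\in V(H_{t-1})$. Let $j(\Gamma)$ be the number of collisions in $\Gamma\subseteq H$. Given real coefficients $a(\Gamma)$, fixed in advance, define for each vertex set $U$
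\begin{equation}\label{eq:F}
F(U)=\sum_{\Gamma\subseteq H,\ \partial\Gamma=U}a(\Gamma)\,b_\Gamma .
\end{equation}
For a fixed $H$, orthogonality would give $\E F(U)^2=\sum a(\Gamma)^2$. The next result is a substitute when $H$ depends on the signs.

\begin{prop}\label{prop:adaptive}
Let $\gamma\in(0,1]$, $L=\ln(4M^2)$, and $K_0=(8L/\gamma)^2$. There is a random variable $W\geq0$ with $\E W\leq4$ such that, simultaneously for all $U$,
\[F(U)^2\leq W\sum_{\Gamma\subseteq H,\ \partial\Gamma=U}a(\Gamma)^2e^{2\gamma|\Gamma|}K_0^{j(\Gamma)}.\]
\end{prop}

We first bound a signed sum in such a way that the factor attached to term $s$ involves only signs from time $s$ onward.

\begin{lemma}\label{lem:forward}
Let $w_1,\dots,w_h\in\mathbb R$ and $\beta_1,\dots,\beta_h\in\{\pm1\}$. Put $\omega_s=\sum_{r\leq s}w_r^2$ and
\[\lambda(s,t)=\sum_{r=s}^t\beta_r\frac{\sqrt{\omega_s}\,w_r}{\omega_r},\]
with all coefficients taken to be zero if $\omega_s=0$. The squares of the coefficients in $\lambda(s,t)$ sum to at most $2$, and
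\[\Big(\sum_{r\leq t}\beta_rw_r\Big)^2\leq4(1+\ln h)\sum_{s\leq t}w_s^2\big(1+\lambda(s,t)^2\big).\]
\end{lemma}

\begin{proof}
The first claim follows from $w_s^2\leq\omega_s$ and from $w_r^2/\omega_r^2\leq1/\omega_{r-1}-1/\omega_r$ for $r>s$. In particular $|\lambda(s,t)|\leq\sqrt{2h}$. Exchanging the order of summation gives
\[\sum_{r\leq t}\beta_rw_r=\sum_{s\leq t,\ w_s\neq0}\frac{w_s^2}{\sqrt{\omega_s}}\,\lambda(s,t).\]
Over the indices with $\omega_s\leq\omega_t/h^2$ we have $\sum|w_s|\leq\sqrt{\omega_t/h}$. These terms therefore contribute at most $\sqrt{2\omega_t}$ in absolute value. Over the other indices, $\sum w_s^2/\omega_s\leq1+2\ln h$. By Cauchy--Schwarz, the square of their contribution is at most $(1+2\ln h)\sum w_s^2\lambda(s,t)^2$. Now use $(x+y)^2\leq2x^2+2y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Fix $U$. For an edge set $D$ disjoint from $H_t$, let
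\[X_t(D)=\sum_{\Gamma\subseteq H_t,\ \partial(\Gamma\cup D)=U}a(\Gamma\cup D)\,b_\Gamma,\]
and let $X_t(D)=0$ for other $D$. Then $F(U)=X_h(\emptyset)$. When $D\cap H_t=\emptyset$, grouping terms by their last edge gives
\begin{equation}\label{eq:rec}
X_t(D)=X_0(D)+\sum_{s\leq t}b_{e_s}X_{s-1}(D\cup\{e_s\}).
\end{equation}

\paragraph{One step of the recursion} Suppose $e_s$ is not a collision and its term in~\eqref{eq:rec} is nonzero. No edge of $H_{s-1}$ meets $u_s$, so parity at $u_s$ forces $u_s\in U\triangle\partial D$. Then $X_r(D)=0$ for all $r<s$, and so all earlier terms of~\eqref{eq:rec} vanish. Consequently, among $X_0(D)$ and the terms of non-collisions, at most one is nonzero.

Apply Lemma~\ref{lem:forward} with $\beta_s=b_{e_s}$. Take $w_s=X_{s-1}(D\cup\{e_s\})$ if $e_s$ is a collision outside $D$, and $w_s=0$ otherwise. Write $\lambda_{U,D}$ for the resulting function. The inequality $(x+y)^2\leq(1+\gamma)x^2+(2/\gamma)y^2$ gives
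\begin{equation}\label{eq:step}
X_t(D)^2\leq(1+\gamma)X_0(D)^2+\sum_{s\leq t}c_s\,X_{s-1}(D\cup\{e_s\})^2,
\end{equation}
where $c_s=(8L/\gamma)(1+\lambda_{U,D}(s,t)^2)$ for a collision and $c_s=1+\gamma$ otherwise.

\paragraph{Unrolling the recursion} A \emph{schedule} of length $m$ consists of distinct edges $f_1,\dots,f_m$ and times $1\leq t_1<\dots<t_m\leq h$. Set $t_{m+1}=h+1$ and
\[\lambda_i=\lambda_{U,D_i}(t_i,t_{i+1}-1),\qquad U=\partial\{f_1,\dots,f_m\},\qquad D_i=\{f_{i+1},\dots,f_m\}.\]
These variables are defined whether or not the exploration follows the schedule. Each $\Gamma\subseteq H$ has its own schedule, which lists its edges at the times they were read. Iterating~\eqref{eq:step} gives
\begin{equation}\label{eq:unroll}
F(U)^2\leq\sum_{\Gamma\subseteq H,\ \partial\Gamma=U}a(\Gamma)^2(1+\gamma)^{|\Gamma|+1}\prod_{i:\ f_i\text{ a collision}}\frac{8L}{\gamma}(1+\lambda_i^2).
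\end{equation}

\paragraph{Controlling all schedules} Fix a schedule and condition on the steps before $t_i$. Then $\lambda_i$ is a sum of fresh signs with predictable coefficients whose squares sum to at most $2$. Hence $\E e^{\theta\lambda_i}\leq e^{\theta^2}$ for all $\theta$. Averaging over $\theta\sim\mathcal N(0,1/4)$ gives $\E e^{\lambda_i^2/8}\leq\sqrt2$. Since $\lambda_i$ is determined before step $t_{i+1}$, it follows that $\E\exp(\sum_i\lambda_i^2/8)\leq2^{m/2}$. There are at most $M^{2m}$ schedules of length $m$, so
\[W_0=\sum_{m\geq1}e^{-Lm}\sum_{\text{schedules of length }m}\exp\Big(\sum_i\lambda_i^2/8\Big)\]
has expectation at most $\sum_{m\geq1}(\sqrt2/4)^m<1$.

Let $\eta=\gamma/L\leq1$. Since $1+\lambda^2\leq(8/\eta)e^{\eta\lambda^2/8}$, the product in~\eqref{eq:unroll} for a nonempty $\Gamma$ is at most
\[K_0^{j(\Gamma)}\big(W_0e^{L|\Gamma|}\big)^\eta\leq K_0^{j(\Gamma)}(1+W_0)e^{\gamma|\Gamma|}.\]
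Taking $W=2(1+W_0)$ completes the proof.
\end{proof}

\section{Lower Bound for \MC}\label{sec:maxcut}

\subsection{The Planted Instance}

Let $N=n/2$. We construct a bipartite graph $G$ between $N$ \emph{variables} and $27$ layers of $N/4$ \emph{clauses}. A variable has one port for each layer, and a clause has four ports. Independently in each layer, match the $N$ variable ports to the $N$ clause ports uniformly at random. Each matched pair is an edge of $G$.

Draw $\sigma\in\{\pm1\}^N$ uniformly. For each clause, independently draw $y$ uniformly from the six vectors in $\{\pm1\}^4$ with sum zero. If the clause has variables $v_1,\dots,v_4$, give its edges the signs $b_i=y_i\sigma_{v_i}$. Call this distribution $\PP$. Let $\QQ$ be the distribution with the same $G$ and independent uniform signs.

The \MC{} instance has vertex set $[N]\times\{\pm1\}$. For each clause and each $s\in\{\pm1\}$, it has a clique on $\{(v_i,sb_i):1\leq i\leq4\}$. Adjacency lists are ordered by layer and then by port. The instance is $81$-regular and consists of $27N/2$ cliques. A cut contains at most four edges of each clique, and under $\PP$ the cut $x(v,s)=s\sigma_v$ attains this. Thus $\opt=54N$.

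We give the output $x(v,s)$ the score $x(v,s)\,s\sigma_v$. Theorem~\ref{thm:main} rests on two statements: large cuts have large absolute score, and predictors do not.

\begin{lemma}\label{lem:sound}
With probability $1-o(1)$ under $\PP$, every cut with absolute score at most $10^{-4}n$ has value at most $0.8779\,\opt$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

\begin{prop}\label{prop:predict}
Fix $\xi,\rho\in(0,1)$ and let $h=\lfloor N^{1-\xi}\rfloor$. There are a constant $B$ and an event $\GG$ of probability $1-o(1)$ such that, for large $N$, every $k$, and every $(\lfloor h/4\rfloor,k)$-predictor,
\[\PP[\GG\text{ and }|\mathrm{score}|>\rho k]\leq16\exp\big(-k/(\ln N)^B\big).\]
\end{prop}

The proof is given in Section~\ref{sec:finish}. A \emph{probe} names a port and returns its partner and the sign of their edge. Four probes answer an adjacency-list query. We may therefore assume that the predictor makes exactly $h$ probes, each revealing a new edge. For fixed $G$ this is an exploration, in which $v_t$ is the probed vertex. Under $\QQ$, given the past, the partner of a probed port is uniform among at least $N-h\geq N/2$ ports.

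Set $a(\Gamma)=0$ if some clause has odd degree in $\Gamma$. Otherwise set $a(\Gamma)=(-1/3)^{n_2}$, where $n_i$ is the number of clauses of degree $i$ in $\Gamma$. Define $F$ by~\eqref{eq:F}.

\begin{lemma}\label{lem:change}
For every $U\subseteq[N]$ and every function $\Phi$ of $G$ and the revealed signs, $\E_\PP[\Phi\sigma_U]=\E_\QQ[\Phi F(U)]$.
\end{lemma}

\begin{proof}
Relative to the uniform measure, $y$ has density $1-\frac13\sum_{i<j}y_iy_j+y_1y_2y_3y_4$. Given $G$ and $\sigma$, the signs therefore have density $\sum_\Gamma a(\Gamma)b_\Gamma\sigma_{\partial\Gamma}$. Each outcome of the exploration is the event that the signs on a particular set $H$ take particular values. Averaging over the other signs leaves the terms with $\Gamma\subseteq H$. Averaging against $\sigma_U$ leaves those with $\partial\Gamma=U$.
\end{proof}

\subsection{Paths and Cycles in the Explored Graph}

Fix $\gamma=10^{-3}$ and $\zeta=e^{3\gamma}/3<1/2.99$. For an edge set $H$, let $\Pi_H(u,v)$ be the sum of $\zeta^{\mathrm{length}}$ over the paths of positive length from $u$ to $v$ in $H$. Paths in $G$ branch by a factor $3\cdot26=78$ every two steps. Within a small subgraph, the relevant rate is the square root of this. Our parameters are chosen so that $78^{1/4}<2.98<1/\zeta$.

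\begin{lemma}\label{lem:paths}
There are a constant $C_0\geq1$ and an event $\GG$, depending only on $G$ and of probability $1-o(1)$, on which
\[\sum_{u,v\in A}\Pi_H(u,v)\leq C_0|A|\]
for every set $H$ of at most $h$ edges and every vertex set $A$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $4(\ell+1)^278^{\ell/4}\leq2.98^\ell$, and let $\epsilon=1/(\ell+1)$. Let $\GG$ be the event that $|V(\Gamma)|\geq(1-\epsilon)|\Gamma|$ whenever $|\Gamma|\leq h$. The expected number of sets of $m\leq h$ edges on $q<(1-\epsilon)m$ vertices is at most
\[\binom{8N}{q}\binom{(27q)^2}{m}\Big(\frac2N\Big)^m\leq\mathcal O(1)^m\Big(\frac qN\Big)^{m-q}\leq\mathcal O(N^{-\xi\epsilon})^m.\]
The sum over $q$ and $m$ is $o(1)$.

Assume $\GG$. Take $\ell$ copies of each edge of $H$. By Hall's theorem, each copy can be assigned to one of its endpoints so that no vertex receives more than $\ell+1$ copies. The assignments form a bipartite multigraph between $H$ and $V(H)$ of maximum degree at most $\ell+1$. By K\H onig's theorem it splits into $\ell+1$ matchings. Each matching gives a partial orientation of $H$ with out-degrees at most one, by directing edges away from their assigned endpoints. Each edge is omitted from exactly one orientation. Hence every path of length $\ell$ is fully oriented in at least one of them.

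Let $R$ be the adjacency matrix of one orientation. A fully oriented path has no internal vertex of out-degree two, so it consists of two directed paths that meet at their final vertex. If $A_i$ is the matrix counting paths of length $i$ in $H$, then entrywise
\[A_\ell\leq\sum_R\sum_{i=0}^\ell R^i(R^{\ell-i})^T.\]
Each row of $R^i$ has at most one nonzero entry, so $\|R^i\|^2$ is its largest column sum. This is at most the largest number of nonbacktracking walks of length $i$ from a vertex of $G$, which is at most $4\cdot78^{i/2}$. Thus $\|A_\ell\|\leq2.98^\ell$. Since $A_{i+i'}\leq A_iA_{i'}$ entrywise and $\|A_1\|\leq27$, we get $\|A_i\|=\mathcal O(2.98^i)$. Therefore $\sum_i\zeta^i\|A_i\|$ is bounded by a constant.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $Z_t=\sum_{\Gamma\subseteq H_t,\ \partial\Gamma=\emptyset}\zeta^{|\Gamma|}$. For large $N$, $\E_\QQ[\one_\GG Z_h]\leq e$.
\end{lemma}

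\begin{proof}
An even subgraph containing $e_t$ is the edge-disjoint union of $e_t$, a path from $v_t$ to $u_t$, and an even subgraph. So $Z_t\leq Z_{t-1}(1+\Pi_{H_{t-1}}(v_t,u_t))$. Given the past, $u_t$ equals any particular vertex with probability at most $8/N$. Put $r_t=(8/N)\sum_u\Pi_{H_{t-1}}(v_t,u)$. Then $Z_t\exp(-\sum_{s\leq t}r_s)$ is a supermartingale starting at $1$. A vertex is probed at most $27$ times. On $\GG$, Lemma~\ref{lem:paths} with $A=V(H)$ therefore gives $\sum_tr_t\leq(8/N)\cdot27\cdot2hC_0\leq1$.
\end{proof}

Proposition~\ref{prop:adaptive} loses a factor $K_0=\mathcal O(\ln^2N)$ for each collision. We next show that subgraphs with many collisions are rare enough to absorb this loss. Put
\[K=81K_0,\qquad C_1=16\cdot3^{54},\qquad J=(2/\xi)\ln(2C_1).\]
For $\Gamma\subseteq H$ write $m=|\Gamma|$, $j=j(\Gamma)$, and $2p=|\partial\Gamma|$. Call $\Gamma$ \emph{crowded} if $j>J(p+m/\ln N)$.

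\begin{lemma}\label{lem:crowded}
For large $N$, $\E_\QQ\sum_{\Gamma\text{ crowded}}K^{j(\Gamma)}\leq12$.
\end{lemma}

\begin{proof}
Number the vertices of $V(H)$ in order of appearance, with $v_t$ before $u_t$. If $e_t$ is not a collision, call $u_t$ a child of $v_t$. This defines a rooted forest. Consider $\Gamma$ with parameters $m,j,p$. Every vertex of $\Gamma$ outside $\partial\Gamma$ has degree at least two, so $|V(\Gamma)|\leq m+p$. Deleting the collisions leaves a forest on $V(\Gamma)$ with $|V(\Gamma)|-m+j\leq j+p$ components. We encode $\Gamma$ by three items.
\begin{enumerate}
\item The set of numbers of the top vertices of these components. Since $j+p\leq2h$, there are at most $\binom{2h+j+p}{j+p}\leq(4h)^{j+p}/j!$ choices.
\item A depth-first description of the components, in the order of their top vertices. For each vertex, $27$ symbols state whether each port leads to a child in $\Gamma$, is an end of a collision in $\Gamma$, or neither. There are at most $3^{54m}$ choices.
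\item The pairing of the $2j$ collision ports. There are at most $2^jj!$ choices.
\end{enumerate}
Given the exploration, the code determines $\Gamma$.

Now fix a code. It names each collision port by a vertex number and a sequence of port numbers. For each of its $j$ pairs, consider the first probe made at either named port. For the code to occur, these must be $j$ different probes, and each must return the other port of its pair. That port must belong to a vertex that has already appeared, so it is identified by the past. Each probe succeeds with conditional probability at most $2/N$. The code thus occurs with probability at most $(2/N)^j$.

The expected number of $\Gamma$ with parameters $m,j,p$ is therefore at most
\[3^{54m}(4h)^p(16h/N)^j\leq C_1^mN^{p-\xi j}.\]
For crowded parameters, $N^{-\xi j/2}\leq N^{-p}(2C_1)^{-m}$. Also $K\leq N^{\xi/2}$ for large $N$. The required expectation is at most $\sum_{m\geq0}(m+1)^22^{-m}=12$.
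\end{proof}

\subsection{From Prediction to the Tradeoff}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:predict}]
The score of the predictor has the form $\sum_{v\in A}g_v\sigma_v$, where $A$ and $g$ are determined by the probes, $|A|\leq k$, $|g_v|\leq2$, and $\sum g_v^2\leq2k$. Put
\[\mu=\frac{\rho^2}{700\,C_0K^J},\qquad\nu=81\mu^2K^J,\qquad
Y=\sum_{\Gamma\subseteq H,\ \partial\Gamma\subseteq A}\mu^{2p}a(\Gamma)^2e^{2\gamma m}K_0^j.\]

\paragraph{Bound on $Y$} Suppose $a(\Gamma)\neq0$. Then $m=2n_2+4n_4$, so $a(\Gamma)^2=3^{-m}81^{n_4}$. Since the non-collisions form a forest,
\[2n_4-2p\leq\sum_{v\in V(\Gamma)}(\deg_\Gamma v-2)=2m-2|V(\Gamma)|\leq2j.\]
The term of $\Gamma$ in $Y$ is thus at most $(81\mu^2)^p(e^{2\gamma}/3)^mK^j$. This is always at most $K^j$. If $\Gamma$ is not crowded and $N$ is large, then $K^j\leq K^{Jp}e^{\gamma m}$, and the term is at most $\nu^p\zeta^m$.

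Each $\Gamma$ is the edge-disjoint union of an even subgraph and $p$ paths with ends in $\partial\Gamma$. On $\GG$, the terms that are not crowded therefore sum to at most $Z_h\sum_p(\nu C_0k)^p/p!$. Lemmas~\ref{lem:cycles} and~\ref{lem:crowded} give
\begin{equation}\label{eq:Y}
\E_\QQ[\one_\GG Y]\leq15\exp(C_0\nu k).
\end{equation}

\paragraph{Bound on the score} Apply Proposition~\ref{prop:adaptive} for each fixed $G$. It gives $\sum_{U\subseteq A}\mu^{|U|}F(U)^2\leq WY$ with $\E_\QQ W\leq4$. Let $\tau=\rho\mu/4$. By Lemma~\ref{lem:change}, two applications of Cauchy--Schwarz, and~\eqref{eq:Y},
\begin{align*}
\E_\PP\Big[\one_\GG\prod_{v\in A}(1+\tau g_v\sigma_v)\Big]
&=\E_\QQ\Big[\one_\GG\sum_{U\subseteq A}\tau^{|U|}g_UF(U)\Big]\\
&\leq\E_\QQ\Big[\one_\GG\prod_{v\in A}(1+\tau^2g_v^2/\mu)^{1/2}\sqrt{WY}\Big]\\
&\leq8\exp\big(\tau^2k/\mu+C_0\nu k/2\big).
\end{align*}
The product on the left is positive. When the score exceeds $\rho k$ it is at least $\exp(\tau\rho k-2\tau^2k)$, because $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$. Our choices give
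\[\tau\rho-2\tau^2-\tau^2/\mu\geq\rho^2\mu/8\qquad\text{and}\qquad C_0\nu/2\leq\rho^2\mu/16.\]
By Markov's inequality, $\PP[\GG\text{ and score}>\rho k]\leq8\exp(-\rho^2\mu k/16)$. The same argument applies to $-g$. Since $K=\mathcal O(\ln^2N)$, we may take $B=2J+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1$. Suppose $TS<n^{2-\delta}$. Then $S<n^{1-\delta}$, since $T\geq n$. Apply Proposition~\ref{prop:predict} with $\xi=\delta/2$, $\rho=10^{-4}/3$, and $k=\lceil2S(\ln N)^B\rceil$. For large $n$ we have $k\leq n$ and $T\leq n\lfloor h/4\rfloor/k$. By Lemma~\ref{lem:BC}, the output of any one program has absolute score at most $10^{-4}n$, except with probability $16\cdot2^Se^{-2S}+o(1)=o(1)$. By Lemma~\ref{lem:sound}, its expected value under $\PP$ is at most $(0.8779+o(1))\,\opt$. These estimates are uniform over programs, so they also hold for a randomized algorithm. Its ratio is therefore less than $0.878$.
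\end{proof}

\section{From \MC{} to Constraint Satisfaction}\label{sec:csp}

Let $\Lambda$ be a finite set of predicates over a finite alphabet $\Sigma$. An instance is a list of constraints, each applying a predicate to distinct variables. The value of an assignment is the fraction of constraints that it satisfies. A query names a constraint, or asks for the $i$th constraint containing a given variable. It returns the name, predicate, and variables of that constraint.

The \emph{basic linear program} chooses a distribution $\mu_v$ on $\Sigma$ for each variable. For each constraint $c$, it chooses a distribution $\mu_c$ on local assignments with these marginals. It maximizes the average probability that a constraint is satisfied. The ratio $\alpha_{LP}(\Lambda)$ is the infimum of $\opt$ divided by this maximum, over instances where the maximum is positive. For \MC{} the maximum is always $1$, and complete graphs show that $\alpha_{LP}=1/2$.

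\subsection{The Planted Instance}

Fix $\alpha>\alpha_{LP}(\Lambda)$. Choose a base instance with $n_0$ variables, none isolated, and optimum $s_0$, together with a rational solution of the linear program of value $s_1>s_0/\alpha$. Replace every $\mu_c$ by $(1-\theta)\mu_c+\theta\bigotimes_{v\in c}\mu_v$, for a small rational $\theta>0$. The marginals are unchanged, and the new value, still denoted $s_1$, satisfies $s_0<\alpha s_1$. Hidden labels below range over the supports of the $\mu_v$.

Let $N$ be a multiple of all denominators, and let $n=n_0N$. Replace each base variable $v$ by a \emph{cloud} of $N$ variables. Label the cloud by a uniformly random arrangement $\sigma$ with frequencies exactly $\mu_v$. Replace each base constraint $c$ by $r$ \emph{groups} of $N$ constraints with the same predicate. Label each group by a uniformly random arrangement $y$ of local assignments with frequencies exactly $\mu_c$. For each group and position, match the group to the corresponding cloud by a uniformly random bijection under which $y$ agrees with $\sigma$. The arrangements are independent, and the bijections are independent given the arrangements. Variables list their constraints in the order of the groups.

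Degrees are bounded by a constant, and $\sigma$ has value $s_1$. Copies inherit the distributions $\mu_v$ and $\mu_c$ of their originals. For each base variable $v$ and labels $a,a'$, define a score that gives the output $x_u$ the value
\begin{equation}\label{eq:scores}
\one\{u\text{ is in the cloud of }v,\ x_u=a\}\,\big(\one\{\sigma_u=a'\}-\mu_v(a')\big).
\end{equation}

\begin{lemma}\label{lem:cspsound}
There are constants $\rho>0$, $r$, and $s_2<\alpha s_1$ such that, with probability $1-o(1)$, every assignment whose scores are all at most $3\rho n$ in absolute value has value at most $s_2$.
\end{lemma}

\begin{proof}
Condition on $\sigma$ and $y$, and fix such an assignment $x$. Within a cloud, the distribution of $x$ on each class $\{\sigma=a'\}$ is within $\mathcal O(\rho)$ of its distribution on the whole cloud. The variables of any one constraint are independent and uniform in their classes. So the expected value of $x$ is within $\mathcal O(\rho)$ of the value of a product distribution on assignments of the base instance. It is thus at most $s_0+\mathcal O(\rho)$.

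A transposition in one bijection changes the number of satisfied constraints by at most two. By the bounded differences inequality for random permutations~\cite{McD}, the value exceeds its mean by $\rho$ with probability $\exp(-\Omega(\rho^2rN))$. The implicit constants do not depend on $r$. Choose $\rho$ small, and then $r$ large enough for a union bound over the $|\Sigma|^{n_0N}$ assignments.
\end{proof}

\subsection{Prediction with Few Collisions}

\begin{lemma}\label{lem:csppredict}
There is a constant $\beta>0$ such that, if $k\leq h\leq\beta\sqrt{Nk}$, every $(h,k)$-predictor satisfies $\Pr[|\mathrm{score}|>\rho k]=\mathcal O(e^{-\Omega(k)})$ for each score in~\eqref{eq:scores}.
\end{lemma}

\begin{proof}
Note that $h\leq\beta^2N$. Add at most $k$ queries, so that every predicted variable occurs in a revealed constraint. In this proof, a newly revealed constraint is a \emph{collision} if at least two of its variables occur in constraints revealed earlier. Let $j$ be the number of collisions. Given $\sigma$, $y$, and the past, each variable of a new constraint, other than the queried one, is uniform among $\Omega(N)$ candidates. Each query thus produces a collision with probability $\mathcal O(h/N)$. For any fixed $\epsilon>0$ and all sufficiently small $\beta$,
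\begin{equation}\label{eq:few}
\Pr[j\geq\epsilon k]\leq\mathcal O\Big(\frac{h^2}{\epsilon kN}\Big)^{\lceil\epsilon k\rceil}\leq e^{-\epsilon k}.
\end{equation}

\paragraph{The posterior distribution} Fix the answers to the queries, and labels $\sigma$ for the revealed variables. These determine $y$ on the revealed constraints. The probability of this outcome is a product of $\mathcal O(h)$ factors from sampling without replacement. Each is within a factor $1+\mathcal O(h/N)$ of $\mu_u(\sigma_u)$ for a variable, $\mu_c(\sigma|_c)$ for a constraint, or $1/(N\mu_u(\sigma_u))$ for an occurrence of a variable in a constraint. Up to a factor $e^{\mathcal O(h^2/N)}$, the posterior is therefore proportional to
\[\prod_u\mu_u(\sigma_u)\prod_c\psi_c(\sigma),\qquad\psi_c(\sigma)=\frac{\mu_c(\sigma|_c)}{\prod_{u\in c}\mu_u(\sigma_u)}\in[\theta,\mathcal O(1)].\]
Omit the factors $\psi_c$ of the collisions, and call the resulting function $\pi$. In each remaining constraint, make the previously revealed variable the parent of the others. If there is no such variable, use the first one. This defines a rooted forest of bounded degree. The function $\pi$ is a probability distribution: draw the roots independently from their marginals, and draw the children in each constraint from $\mu_c$ conditioned on the parent. The posterior is at most $e^{C_2(j+h^2/N)}\pi$ pointwise, for a constant $C_2$.

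\paragraph{Concentration on the forest} Under $\pi$, each label $\sigma_u$ has law $\mu_u$. With probability $\theta$, the children in a constraint are drawn from their marginals regardless of the parent. Given the label of the $\ell$th ancestor of $u$, the law of $\sigma_u$ is therefore within total variation distance $(1-\theta)^\ell$ of $\mu_u$. Choose $\ell$ with $(1-\theta)^\ell\leq\rho/2$.

Partition the predicted variables into $\mathcal O(1)$ classes, each with pairwise forest distances greater than $2\ell$. Expose the labels of one class in order of depth. If $u$ has depth less than $\ell$, no earlier member is in its tree. Otherwise no earlier member is in the subtree of its $\ell$th ancestor. In both cases, the Markov property shows that the conditional mean of the score of $u$ is at most $\rho/2$ in absolute value. Azuma's inequality in each class gives $\pi(|\mathrm{score}|>\rho k)=\mathcal O(e^{-c_1k})$, for a constant $c_1>0$.

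Choose $\epsilon$, and then $\beta$, so that $C_2(\epsilon+\beta^2)\leq c_1/2$ and~\eqref{eq:few} holds. When $j<\epsilon k$, the posterior probability of a large score is $\mathcal O(e^{-c_1k/2})$. Together with~\eqref{eq:few}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Take $k=\lceil C_3S\rceil$, with $C_3$ so large that $2^S$ times the bound in Lemma~\ref{lem:csppredict} is $o(1)$. If $k>\beta^2N$, then $S=\Omega(n)$ and the claim follows from $T\geq n$. Otherwise let $h=\lfloor\beta\sqrt{Nk}\rfloor\geq k$. Suppose $T\leq nh/k$. Apply Lemma~\ref{lem:BC} to each of the $\mathcal O(1)$ scores, and then apply Lemma~\ref{lem:cspsound}. The output has expected value at most $s_2+o(1)<\alpha s_1$, although every planted instance has optimum at least $s_1$. This contradiction shows that $T>nh/k=\Omega(n^{3/2}/\sqrt S)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

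\paragraph{Comparison with Shinde et al.~\cite{SNS}} Gaussian sampling reduces the stored object from a matrix to a vector. Theorem~\ref{thm:main} shows that, in almost linear time, no change of representation saves a further polynomial factor. The theorem does not constrain algorithms that take quadratic time or more, and the time bound proved in~\cite{SNS} lies in that range.

\paragraph{Remaining questions} The product $TS$ in Theorem~\ref{thm:main} is optimal when memory is almost linear. We do not know whether time $n^{2+o(1)}/S$ is attainable for smaller $S$. We also do not know the smallest ratio at which the quadratic tradeoff holds. The constant $0.878$ was chosen to lie below $\alpha_{GW}$ and has not been optimized. Finally, Lemma~\ref{lem:BC} needs many outputs, so our tradeoffs do not extend to algorithms that only estimate the optimal value.

\appendix
\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

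\begin{proof}
Condition on $\sigma$, and fix a cut $x$ with absolute score at most $10^{-4}n$. Write $x(v,s)=x_v^0+sx_v^1$. Exactly one of $x_v^0,x_v^1$ is nonzero, and we call $v$ \emph{even} or \emph{odd} accordingly. The \emph{type} of $v$ is $(x_v^0,x_v^1\sigma_v)$. The score is $2\sum_vx_v^1\sigma_v$, so the frequencies of the two odd types differ by at most $10^{-4}$. Let $a$ be the fraction of even variables, and let $u=a(1-a)\in[0,1/4]$.

For a clause, put $R_0=\sum_ix^0_{v_i}$ and $R_1=\sum_iy_i\sigma_{v_i}x^1_{v_i}$. Its two cliques have label sums $R_0\pm R_1$, so together they contribute $8-(R_0^2+R_1^2)/2$ to the cut. Call $(R_0^2+R_1^2)/2$ the \emph{loss} of the clause. A cut of value above $0.8779\,\opt$ has average loss below $0.9768$.

\paragraph{One clause} Let $w=0.7$. Suppose first that the four types are independent, that each is even with probability $a$, and that their signs are uniform. Given that the number of even variables is in $\{0,4\}$, in $\{1,3\}$, or equal to $2$, the mean of $w^{\mathrm{loss}}$ is respectively
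\[m_0=\tfrac38+\tfrac12w^2+\tfrac18w^8,\qquad m_1=\tfrac34w+\tfrac14w^5,\qquad m_2=\tfrac14(1+w^2)^2.\]
These cases have probabilities $1-4u+2u^2$, $4u-8u^2$, and $6u^2$. The overall mean is
\[m(u)=0.62720600125-0.240754005\,u+0.0484220025\,u^2>0.57.\]
A bias in the even signs makes $|R_0|$ stochastically larger, since the likelihood ratio of $|R_0|$ is proportional to a hyperbolic cosine. It can only decrease the mean. The bias in the odd signs changes the law of the four types by at most $2\cdot10^{-4}$ in total variation. For independent types with the actual frequencies, the mean is thus at most $m(u)+2\cdot10^{-4}$.

\paragraph{All clauses} The types in one layer are distributed as independent types conditioned on their four counts. The conditioning event has probability at least $(N+1)^{-4}$. The layers are independent, and there are $6.75N$ clauses. By Markov's inequality, $x$ has value above $0.8779\,\opt$ with probability at most
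\[N^{\mathcal O(1)}\big[(m(u)+2\cdot10^{-4})\,w^{-0.9768}\big]^{6.75N}.\]
There are at most $2^Ne^{\mathrm{Ent}(a)N}$ cuts with a given $a$, where
\[\mathrm{Ent}(a)=-a\ln a-(1-a)\ln(1-a)=\ln2-\sum_{i\geq1}\frac{(1-4u)^i}{2i(2i-1)}.\]
The series is concave in $u$, and its tangent at $a=1/8$ gives $\mathrm{Ent}(a)\leq0.093+2.595u$. Also $6.75\cdot2\cdot10^{-4}/0.57<0.003$. The union bound for a given $a$ is therefore at most $N^{\mathcal O(1)}e^{(f(u)+0.003)N}$, where
\[f(u)=\ln2+0.093+2.595u+6.75\big(\ln m(u)-0.9768\ln w\big).\]

\paragraph{The exponent is negative} Write $m(u)=m_0-d_1u+d_2u^2$. On $[0,1/4]$,
\[mm''-(m')^2=(2m_0d_2-d_1^2)+2d_2u(d_1-d_2u)>0,\]
because $2m_0d_2>0.060$ and $d_1^2<0.058$. So $f$ is convex, and it suffices to check the endpoints. We have $\ln m(0)<-0.46647$, $\ln m(1/4)<-0.56203$, and $-0.9768\ln w<0.34841$. These give $f(0)<-0.010$ and $f(1/4)<-0.006$. Summing over the $N+1$ values of $a$, the failure probability is at most $N^{\mathcal O(1)}e^{-0.003N}$.
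\end{proof}

\end{document}
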